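# Robust investment problems with a continuum of value functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study robust investment problems in which the entropy penalty is multiplied by the value function, so that the value function is defined as a fixed point. Yang, Zhang and Zhou established its uniqueness on a finite horizon in the Black–Scholes and Heston markets. For relative risk aversion $\gamma<1$ and non-negative value functions, we find sharp limits to both results.

In the Heston model we replace the variance $p$ by a smooth non-decreasing function $v(p)$ that equals $p$ near zero. We impose explicit parameter conditions, among them $\gamma+\theta<1$, where $\theta$ is the robustness parameter. The value function is then unique in a class of exponential growth if and only if $\int^\infty dp/v(p)=\infty$ or $\gamma$ is at least an explicit number $\gamma_*$. Otherwise there is a continuum of smooth value functions in that class, on every horizon and even with bounded portfolios.

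For the infinite-horizon consumption problem in the Black–Scholes market, we determine exactly when there is no value function, one, or a continuum.

## 1 Introduction

Since the work of Maenhout [13], a standard way to put ambiguity aversion into Merton's problem has been to multiply the entropy penalty of Anderson et al. [1] by the value function. This preserves homotheticity and gives closed-form solutions, for example in the Heston model (Escobar et al. [5]). It also makes the definition of the value function circular. Chen et al. [4] proved well-posedness for a dividend problem in which the penalty is instead multiplied by the continuation payoff of the given controls.

Hao and Li [6] studied backward stochastic differential equations (BSDEs) coupled with the value function under Lipschitz conditions. Yang et al. [14] treated the robust problem with non-Lipschitz state equations, using a contraction in a weighted space and a local moment estimate. Their two applications give a unique value function on a finite horizon in the Black–Scholes market and in the Heston market. Their paper does not decide whether uniqueness can fail when the estimate is unavailable.

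Several related phenomena are known. Merton's problem with stochastic coefficients may have infinite value (Korn and Kraft [10]). Linear pricing equations may have several positive solutions (Heston et al. [8]), and such solutions arise from explosion times (Karatzas and Ruf [9]). Herdegen et al. [7] discussed bubbles in infinite-horizon Epstein–Zin utility. An extra solution of a Hamilton–Jacobi–Bellman–Isaacs (HJBI) equation, however, need not be the value of the game. We know of no earlier example in which Maenhout's problem has more than one value function.

In this paper we consider the equation
$$
W(t,x,p)=\sup_{\pi}\inf_{\phi}\mathbb E\Big[\frac{X_T^{1-\gamma}}{1-\gamma}+\int_t^T\frac{1-\gamma}{2\theta}|\phi_s|^2\,W(s,X_s,P_s)\,ds\Big],\qquad 0<\gamma<1,
$$
for $W\ge0$. The market is the Heston market of [14], with $P$ replaced by $v(P)$ in the coefficients.

Our principal result is Theorem 4. Under Assumption H below, which includes $\gamma+\theta<1$, uniqueness among functions of exponential growth in $p$ fails exactly when
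$$
\gamma<\gamma_*\qquad\text{and}\qquad\int_1^\infty\frac{dp}{v(p)}<\infty .
$$
Suppose that $\gamma<\gamma_*$. Then the uniqueness result of [14] extends to $v(p)\sim p\log p$, but it is false for $v(p)\sim p(\log p)^{1+\varepsilon}$. In the counterexample the horizon may be arbitrarily short, and $v(p)$ may equal $p$ up to an arbitrarily high level. The parameter conditions, the control bounds and the growth condition of [14, Theorems 5 and 6] can all be kept.

Theorem 3 treats the other example of [14] on an infinite horizon. For $\gamma<1$ there is exactly one value function if and only if Merton's problem without ambiguity has finite value. When Merton's value is infinite but Maenhout's formula is finite, there is a continuum. This differs from ambiguity described by a fixed set of drifts, where the problem is well posed whenever the adjusted consumption rate is positive (Biagini and Pınar [3]).

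There are two main difficulties. First, a value function is only assumed to be Borel, and we have no contraction estimate. We prove a comparison theorem that uses neither regularity nor dynamic programming. It adapts Krasnosel'skii's argument for concave operators [11]. Second, we must show that the investor can secure each additional solution against every alternative model. We construct a strategy in two stages, the second of which uses a localized subsolution of the kind familiar from the hair-trigger effect [2].

Section 2 sets up the problems. Section 3 proves the comparison and verification theorems, and Section 4 applies them to the two examples. Appendix A constructs the solutions of a linear equation, and Appendix B proves Theorem 5.

## 2 Preliminaries

### 2.1 The state equations

Let $B$ be a standard Brownian motion, of dimension one in Example 1 and two in Example 2. Given an initial time $t$ and an ambiguity process $\phi$, put
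$$\widetilde B_s=B_s-B_t+\int_t^s\phi_r\,dr .$$

In **Example 1** the horizon is infinite. With portfolio proportion $\pi$ and consumption rate $c\ge0$, the wealth satisfies
$$
dX=(\mu_0X-c)\,ds+\sigma\pi X(\lambda\,ds+d\widetilde B),\qquad \sigma>0,\ \lambda\ne0. \tag{1}
$$

In **Example 2** the horizon $T$ is finite, there is no consumption, and
$$
\begin{aligned}
dP&=\kappa(\overline P-v(P))\,ds+\sigma\sqrt{v(P)}\;\mathbf e\cdot d\widetilde B,\\
dX&=\pi X\big(\mu\, v(P)\,ds+\sqrt{v(P)}\,d\widetilde B^1\big).
\end{aligned}\tag{2}
$$
Here $\mathbf e=(\rho,\sqrt{1-\rho^2})$, the constants $\kappa,\overline P,\sigma$ are positive, and $2\kappa\overline P\ge\sigma^2$. The function $v$ is smooth and non-decreasing on $(0,\infty)$, with $v(p)=p$ for $p\le1$.

The choice $v(p)\equiv p$ gives the model of [14, Section 4.2]. We have removed its interest rate $\mu_0$ by replacing $X_s$ with $e^{\mu_0(T-s)}X_s$.

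### 2.2 Notations

Throughout, $0<\gamma<1$ and $\theta>0$. We use the following notations.

- $U(x)=x^{1-\gamma}/(1-\gamma)$, $\ R=\gamma+\theta$ and $\eta=\theta/(1-\gamma)$.
- $\hat p=p+\kappa\overline P(T-t)$ and $\widehat P_s=P_s+\kappa\overline P(T-s)$.
- $\mathcal M$ is the set of finite non-negative Borel functions of $(t,x,p)$. The variable $p$ is absent in Example 1.
- $\mathcal B_K=\{J\in\mathcal M: J\le Ke^{Kp}U(x)\}$.

We call $J\in\mathcal M$ *homothetic* if $J/U(x)$ does not depend on $x$.

### 2.3 The payoff function

For $J\in\mathcal M$ and given controls, set
$$V_s=e^{-\delta(s-t)}J(s,X_s,P_s),\qquad \ell_s=e^{-\delta(s-t)}U(c_s).$$
In Example 1, $\delta>0$. In Example 2, $\delta=0$ and $\ell=0$. The respective payoffs are
$$
\mathcal J^J=\mathbb E\int_t^\infty\Big(\ell_s+\frac{|\phi_s|^2}{2\eta}V_s\Big)ds,
\qquad
\mathcal J^J=\mathbb E\Big[U(X_T)+\int_t^T\frac{|\phi_s|^2}{2\eta}V_s\,ds\Big].
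$$
Both are well defined in $[0,\infty]$. Define
$$
\mathcal TJ=\sup_{\pi,c}\ \inf_\phi\ \mathcal J^J. \tag{3}
$$
A **value function** is a function $W\in\mathcal M$ with $\mathcal TW=W$. The operator $\mathcal T$ is monotone.

### 2.4 The admissible sets

The process $\phi$ is progressively measurable, and its paths are almost surely square integrable on bounded intervals. The law of $\widetilde B$ on such an interval is then absolutely continuous with respect to Wiener measure [12, Theorem 7.4].

For $\phi=0$, the factor $P$ does not reach zero, by Feller's condition. It does not explode, since $\widehat P$ is a positive local supermartingale. By absolute continuity, $P$ stays in $(0,\infty)$ on $[t,T]$ for every $\phi$.

The investor observes the market. Thus $(\pi,c)$ is a progressively measurable functional of $\widetilde B$ for which the wealth is well defined and positive. This covers the feedback strategies used in the verification theorem of [14]. Theorem 5 covers the version in which both players choose open-loop processes.

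In Example 1 there are no further restrictions. In Example 2 we require, as in [14],
$$|\pi|\le K_\pi,\qquad|\phi|\le K_\phi\sqrt{v(P)},$$
where the value $\infty$ is allowed for either constant.

The *riskless plan* is $\pi=0$, together with $c=(1+|\mu_0|)X$ in Example 1. Its utility is $k_0U(x)$ for a constant $k_0\in(0,\infty)$, and $k_0=1$ in Example 2. Hence $\mathcal TJ\ge k_0U$ for every $J\in\mathcal M$.

**Remark 1.** Let $\phi=\sqrt{v(P)}\,F(s,P)$, where $F$ is bounded, smooth for $s<T$, and satisfies $\sigma\mathbf e\cdot F\le\kappa$. Then $\widehat P$ is a positive local supermartingale until $P$ leaves $(0,\infty)$, so the paths of $P$ and $\phi$ are bounded until that time. Absolute continuity shows that $P$ never leaves. This feedback is therefore admissible when $K_\phi\ge\sup|F|$. The same holds after switching between two such feedbacks at a stopping time.

## 3 The general results

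### 3.1 Comparison of value functions

**Theorem 1.** *Let $J_1,J_2\in\mathcal M$, at least one of them homothetic. Suppose that on the set $\mathcal O=\{J_1>J_2\}$,*
$$J_1\le\mathcal TJ_1,\qquad \mathcal TJ_2\le J_2,\qquad J_1\le LU$$
*for some constant $L$. Then $\mathcal O$ is empty.*

*Proof.* We first show that, for homothetic $J$ and $\alpha,\varepsilon\in(0,1)$,
$$
\mathcal T(\alpha J)\ge\alpha(1-\varepsilon)\mathcal TJ+(1-\alpha)\varepsilon^{1-\gamma}k_0U. \tag{4}
$$
Take any strategy, with wealth $X$ and consumption $c$. Follow it with the fraction $1-\varepsilon$ of the initial wealth, and put the rest into the riskless plan $(X^0,c^0)$. The new strategy is admissible, because its portfolio proportion is smaller in absolute value.

The new wealth $X'$ is at least $(1-\varepsilon)X$, so $J(s,X',P)\ge(1-\varepsilon)J(s,X,P)$. Since $U$ is increasing,
$$
U(X'_T)\ge\alpha U((1-\varepsilon)X_T)+(1-\alpha)U(\varepsilon X_T^0),
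$$
and the same inequality holds for consumption. These bounds hold for every $\phi$, which proves (4).

Suppose that $\mathcal O\neq\emptyset$, and put $\alpha=\inf_{\mathcal O}J_2/J_1$. On $\mathcal O$ we have $J_2\ge k_0U\ge k_0J_1/L$. Hence $0<\alpha<1$, and $\alpha J_1\le J_2$ everywhere.

One of $J_1$ and $J_2/\alpha$ is a homothetic function $J$ with $J_1\le J\le J_2/\alpha$. By (4), on $\mathcal O$,
$$
J_2\ge\mathcal T(\alpha J)\ge\big[\alpha(1-\varepsilon)+(1-\alpha)\varepsilon^{1-\gamma}k_0/L\big]J_1 .
$$
For small $\varepsilon$ the bracket exceeds $\alpha$, which contradicts the definition of $\alpha$. ∎

### 3.2 Verification theorem

**Theorem 2.** *Fix $J\in\mathcal M$ and admissible controls. Let $Y\ge0$ be an Itô process with deterministic $Y_t$ and*
$$dY=A\,ds+Yz\cdot d\widetilde B .$$

*(1) Suppose that*
$$A+\ell+Yz\cdot\phi+\frac{|\phi|^2}{2\eta}V\le0,$$
*and, in Example 2, that $Y_T\ge U(X_T)$. Then $\mathcal J^J\le Y_t$. This remains true if $Y$ also has a downward jump.*

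*(2) Let $\tau$ be a bounded stopping time, with $\tau\le T$ in Example 2. Suppose that on $[t,\tau]$ the process $z$ is bounded by a constant, $V>0$, and*
$$
A+\ell\ge\frac\eta2\,\frac{Y^2}{V}\,|z|^2. \tag{5}
$$
*Then*
$$
Y_t\le\mathbb E\Big[Y_\tau+\int_t^\tau\Big(\ell+\frac{|\phi|^2}{2\eta}V\Big)ds\Big]. \tag{6}
$$
*In particular, $\mathcal J^J\ge Y_t$ if $Y_\tau\le k_0e^{-\delta(\tau-t)}U(X_\tau)$ and the investor follows the riskless plan after $\tau$.*

*Proof.* Put $F=\ell+|\phi|^2V/(2\eta)\ge0$. In (1), the process $Y+\int_t^\cdot F\,ds$ is a non-negative local supermartingale, and Fatou's lemma applies.

In (2), the stochastic exponential $\mathcal E$ of $\int_t^{\cdot\wedge\tau}z\cdot dB$ is a martingale. Itô's formula and (5) give
$$
d\Big(\frac Y{\mathcal E}\Big)+\frac F{\mathcal E}\,ds=\frac{A+Yz\cdot\phi+F}{\mathcal E}\,ds\ge\frac{V}{2\eta\mathcal E}\Big|\phi+\frac{\eta Yz}V\Big|^2ds\ge0 .
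$$
Integrate over $[t,\tau]$, multiply by $\mathcal E_\tau$ and take expectations. Tonelli's theorem gives (6). The last assertion follows because the penalty after $\tau$ is non-negative. ∎

**Remark 2.** We check the hypothesis of (1) as follows. Let $G$ be a concave differentiable function of the investor's control, and let $z$ be affine in that control. Suppose that $G-\frac\eta2|z|^2$ has a non-positive maximum at an interior point, where $z=z^*$. Put $\phi^*=-\eta z^*$. Then
$$G+z\cdot\phi^*+\frac{|\phi^*|^2}{2\eta}\le0$$
for every control. Indeed, the left side is concave, and it has the same value and gradient at that point as $G-\frac\eta2|z|^2$.

## 4 Applications

### 4.1 Example 1

This is the infinite-horizon version of [14, Section 4.1], with our $\theta$ equal to $\theta/\sigma^2$ there. Put
$$
a(r)=\frac1\gamma\Big[\delta-(1-\gamma)\Big(\mu_0+\frac{\lambda^2}{2r}\Big)\Big],\qquad a_0=a(\gamma)<a_1=a(R).
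$$
Merton's problem has finite value exactly when $a_0>0$. For $a_1>0$ and $C\ge0$, let
$$g_C(t)=\frac1{a_1}+Ce^{a_1t},\qquad w_C(t,x)=g_C(t)^\gamma U(x).$$
Then $g_C'=a_1g_C-1$, and $w_0$ is Maenhout's formula.

**Theorem 3.** *In Example 1, the following hold.*

1. *If $a_1\le0$, there is no value function.*
2. *If $a_0>0$, then $w_0$ is the only value function.*
3. *If $a_0\le0<a_1$, then every $w_C$ with $C\ge0$ is a value function.*
4. *If $0<a_1\le k_1:=(1-\gamma)\theta\lambda^2/(2R^2)$, then for every $C\ge0$ the game (3) with $J=w_C$ has value $w_C$ and the saddle point*
$$\pi^*=\frac{\lambda}{\sigma R},\qquad c^*=\frac X{g_C},\qquad\phi^*=-\frac{\theta\lambda}R .$$

In case 4, every initial consumption-to-wealth ratio in $(0,a_1]$ is therefore optimal for some value function. The functions $w_C$ with $C>0$ depend on time, and $w_C/U$ is bounded only on bounded time intervals.

*Proof.* Let $Y=e^{-\delta(s-t)}f(s)^\gamma U(X_s)$, with $f$ positive and $C^1$, and write $c=\chi X$. Then $z=(1-\gamma)\sigma\pi$ and
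$$
\frac{A+\ell}Y=\frac{\gamma f'}f-\delta+(1-\gamma)\Big(\mu_0-\chi+\lambda\sigma\pi-\frac\gamma2\sigma^2\pi^2\Big)+\chi^{1-\gamma}f^{-\gamma}.
$$
For $y\in[0,1]$ it follows that
$$
\max_{\pi,\chi}\Big\{\frac{A+\ell}Y-\frac\eta2yz^2\Big\}=\frac\gamma f\big[f'-a(\gamma+\theta y)f+1\big]. \tag{7}
$$
The maximum is attained at $\sigma\pi=\lambda/(\gamma+\theta y)$ and $\chi=1/f$.

**Step 1.** If $a_1>0$, take $f=g_C$ and $y=1$. Remark 2 and Theorem 2(1) show that $\phi^*$ keeps the payoff at most $w_C$. Thus $\mathcal Tw_C\le w_C$.

If $a_0>0$, the choice $f=1/a_0$, $y=0$, $\phi=0$ similarly gives $\mathcal TJ\le a_0^{-\gamma}U$ for every $J$.

**Step 2.** For $S>0$ put
$$
f_S(t)=k_0^{1/\gamma}e^{-a_1(S-t)^+}+\int_0^{(S-t)^+}e^{-a_1r}dr,\qquad J_S=f_S^\gamma U.
$$
Use (7) with $y=1$, and Theorem 2(2) with $\tau=S\vee t$. This gives $J_S\le\mathcal TJ_S$. Since $f_S$ is bounded, Theorem 1 shows that $J_S\le J$ whenever $\mathcal TJ\le J$.

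If $a_1\le0$, then $J_S\to\infty$ as $S\to\infty$, which proves 1.

If $a_1>0$, then $J_S\le w_0$ and $J_S\to w_0$. Hence $\mathcal Tw_0\ge w_0$, and $w_0$ is the smallest value function. If also $a_0>0$, Step 1 and Theorem 1 show that every value function is at most $w_0$. This proves 2.

**Step 3.** Let $a_0\le0<a_1$ and $g=g_C$. Choose any $f(t)\in(0,g(t))$ and solve
$$f'=a\big(\gamma+\theta(f/g)^\gamma\big)f-1$$
for as long as $f>0$. While $f<g$,
$$\big(\log(f/g)\big)'\le a\big(\gamma+\theta(f/g)^\gamma\big)-a_1<0 .$$
Since $a$ is increasing, $f/g$ decreases at least exponentially.

Because $a_0\le0$, it follows that $f'\le\epsilon(s)f-1$ for a non-negative function $\epsilon$ that is integrable on $[t,\infty)$. Hence $f$ reaches zero in finite time. Choose an earlier time $\tau$ with $f(\tau)^\gamma\le k_0$.

Use the maximizer in (7) with $y=(f/g)^\gamma=Y/V$. Theorem 2(2) gives $\mathcal Tw_C(t,x)\ge f(t)^\gamma U(x)$. Letting $f(t)\uparrow g(t)$ proves 3.

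**Step 4.** Under $(\pi^*,c^*)$ we have
$$dV=(k_1-1/g)V\,ds+Vz\,d\widetilde B,\qquad \ell=V/g,\qquad \tfrac\eta2z^2=k_1 .$$
Thus $Y=yV$ satisfies (5) if
$$y'=-(1-y)(k_1y+1/g),\qquad 0<y(t)<1 .$$
The function $r=y/(1-y)$ satisfies $(e^{k_1s}r)'\le-e^{k_1s}/g$ while it is positive. If $a_1\le k_1$, the right side is not integrable, so $y(\tau)=0$ at a finite time $\tau$.

By (6), the strategy $(\pi^*,c^*)$ earns at least $y(t)w_C(t,x)$ against every $\phi$. Let $y(t)\uparrow1$ and use Step 1. ∎

### 4.2 Example 2

Put
$$
D=\sigma\mu(\sigma\mu+2\rho\kappa),\qquad\gamma_*=\frac{D^+}{D^++\kappa^2},\qquad I(v)=\int_1^\infty\frac{dp}{v(p)} .
$$

**Assumption H.** $\ |\rho|<1$, $\ \mu\ne0$, $\ \gamma_*<R<1$ and $\kappa R+\theta\rho\sigma\mu\ge0$.

**Remark 3.** Let $R<1$. The hypothesis $\kappa\ge2\sigma|\mu|/R$ of [14, Theorem 6] implies the last inequality. It also implies $\gamma_*<R$, since it gives
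$$\frac{1-R}RD\le(1-R)(1+R/4)\kappa^2<\kappa^2 .$$
It is compatible with $\gamma<\gamma_*$. For instance, take $\gamma=0.1$, $\theta=0.7$, $\rho=0$, $\sigma=\mu=\overline P=1$ and $\kappa=2.5$. Then $\gamma_*=4/29$.

We assume H from now on, so that $0<\eta<1$. We first linearize the HJBI equation by the power transformation of Zariphopoulou [15].

For $Y=U(X)H(s,P)$ and $b=\partial_p\log H$, Itô's formula gives $dY/Y=m\,ds+z\cdot d\widetilde B$, where
$$
\begin{aligned}
z&=\sqrt v\,Z(b,\pi),\qquad Z(b,\pi)=((1-\gamma)\pi,0)+\sigma b\,\mathbf e,\\
m&=(\partial_t+\kappa\overline P\partial_p)\log H+v\Big[\frac{\sigma^2}2\partial_pb+\Lambda_\gamma(b,\pi)\Big],
\end{aligned}\tag{8}
$$
and
$$
\Lambda_r(b,\pi)=\frac{\sigma^2}2b^2-\kappa b+(1-r)\Big[(\mu+\rho\sigma b)\pi-\frac r2\pi^2\Big].
$$
In this notation, condition (5) reads
$$m\ge\frac\eta2\,\frac YV\,|z|^2. \tag{9}$$

For $0<r<1$, the quadratic
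$$
\overline\Lambda_r(b)=\max_\pi\Lambda_r(b,\pi)=\frac{\sigma^2}2b^2-\kappa b+\frac{1-r}{2r}(\mu+\rho\sigma b)^2
$$
is positive for $b\le0$. Its discriminant is $\kappa^2-\frac{1-r}rD$, which has the sign of $r-\gamma_*$. Direct expansion gives
$$
(1-\eta)\Big[\Lambda_\gamma(b,\pi)-\frac\eta2|Z(b,\pi)|^2\Big]=\Lambda_R((1-\eta)b,\pi). \tag{10}
$$
Let $0<b_-<b_+$ be the zeros of $b\mapsto\overline\Lambda_R((1-\eta)b)$, and set
$$q=\frac{1-R}R,\qquad N=(1-\eta)(1+q\rho^2),\qquad\beta_\pm=Nb_\pm .$$
Then $\frac{\sigma^2}2(\beta_-+\beta_+)=\kappa-q\rho\sigma\mu$. For $H=h^{1/N}$, equations (8) and (10) yield
$$
\max_\pi\Big(m-\frac\eta2|z|^2\Big)=\frac{\mathcal Lh}{Nh},\qquad
\mathcal L=\partial_t+\kappa\overline P\partial_p+\frac{\sigma^2}2v(p)(\partial_p-\beta_-)(\partial_p-\beta_+). \tag{11}
$$
The HJBI equation is thus $\mathcal Lh=0$ with $h(T,\cdot)=1$. The maximizer and the corresponding ambiguity feedback are
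$$
\pi^h=\frac{\mu+(1-\eta)\rho\sigma b}R,\qquad\phi^h=-\eta\sqrt v\,Z^h,
$$
where
$$
Z^h=Z(b,\pi^h)=\Big(\frac{(1-\gamma)\mu+\rho\sigma b}R,\ \sqrt{1-\rho^2}\,\sigma b\Big). \tag{12}
$$

Theorem A1 constructs a solution $h_0$ of $\mathcal Lh_0=0$ with
$$
h_0(T,\cdot)=1,\quad1\le h_0\le e^{\beta_-\hat p},\quad\partial_th_0\le0,\quad0\le\partial_ph_0\le\beta_-h_0. \tag{13}
$$
If $I(v)<\infty$, it also constructs a solution $u$ of $\mathcal Lu=0$ with $u(T,\cdot)=0$ such that, for $t<T$ and some constant $L_1$,
$$
0<u\le e^{\beta_+\hat p},\qquad\partial_tu\le0,\qquad0\le\partial_pu\le L_1(1+u). \tag{14}
$$
For $C\ge0$, write
$$h_C=h_0+Cu,\qquad w_C=U(x)\,h_C^{1/N}.$$
When $I(v)=\infty$, only $C=0$ is used. For $v(p)\equiv p$, the function $w_0$ is the closed form of [14, Theorem 6].

**Theorem 4.** *Let Assumption H hold and let $T>0$. For every sufficiently large $K$ there is $K'<\infty$ such that the following hold whenever $K_\pi,K_\phi\in[K',\infty]$.*

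1. *The function $w_0$ belongs to $\mathcal B_K$ and is the smallest value function.*
2. *If $\gamma\ge\gamma_*$, there is no other value function.*
3. *If $I(v)=\infty$, there is no other value function in $\mathcal B_K$.*
4. *If $\gamma<\gamma_*$ and $I(v)<\infty$, every $w_C$ with $0\le C\le1$ is a value function in $\mathcal B_K$. If moreover $K_\pi=K_\phi=\infty$, then $w_C$ is a value function for every $C\ge0$.*

*In particular, the value function is unique in $\mathcal B_K$ if and only if $\gamma\ge\gamma_*$ or $I(v)=\infty$.*

*Proof.* The growth assertions follow from (13) and (14). The constants $K_\pi,K_\phi$ needed below depend only on the model, $K$ and an upper bound for $C$. They do not depend on the approximation parameters.

**Step 1. Upper bounds.** Suppose that $h>0$, $\mathcal Lh\le0$, $h(T,\cdot)\ge1$, and that $\partial_p\log h$ is non-negative and bounded. By (12) and Assumption H,
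$$
-\eta\sigma\,\mathbf e\cdot Z^h=-\frac{\theta\rho\sigma\mu}R-\eta\sigma^2(1+q\rho^2)b\le\kappa .
$$
So $\phi^h$ is admissible by Remark 1. Equation (11), Remark 2 and Theorem 2(1) give
$$\mathcal T(Uh^{1/N})\le Uh^{1/N}.$$
In particular $\mathcal Tw_C\le w_C$.

**Step 2. Proof of 1.** Let the investor use $\pi^{h_0}$. Put
$$M=w_0(s,X,P)^{1-\eta},\qquad\varphi=e^{\beta_+\hat p}/h_0\ge e^{(\beta_+-\beta_-)p}.$$
By (11), $dM=(1-\eta)M\sqrt v\,Z^{h_0}\cdot d\widetilde B$. Also,
$$(1-\eta)\sigma\mathbf e\cdot Z^{h_0}=q\rho\sigma\mu+\sigma^2\partial_p\log h_0 .$$
The $ds$-coefficient of $M\varphi(s,P)$, written in terms of $d\widetilde B$, is therefore $M\mathcal L(h_0\varphi)/h_0$. This is zero, because $\mathcal Le^{\beta_+\hat p}=0$.

Consequently the process
$$
Y=w_0(s,X,P)\big(1-\varepsilon\varphi(s,P)\big)_+^{1/(1-\eta)}=(M-\varepsilon M\varphi)_+^{1/(1-\eta)} \tag{15}
$$
satisfies $m=\frac\eta2|z|^2$ while it is positive. Define
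$$J_\varepsilon=\max\big\{U,\ w_0(1-\varepsilon\varphi)_+^{1/(1-\eta)}\big\}\le w_0 .$$

On $\{J_\varepsilon>U\}$, both $p$ and $J_\varepsilon/U$ are bounded, and $1-\varepsilon\varphi$ is bounded away from zero. Hence $z$ is bounded there. Stop when $Y\le U(X)$, which happens by time $T$. Theorem 2(2) gives $J_\varepsilon\le\mathcal TJ_\varepsilon$.

By Theorem 1, every value function dominates $J_\varepsilon$. By monotonicity, so does $\mathcal Tw_0$. Since $J_\varepsilon\uparrow w_0$ as $\varepsilon\downarrow0$, assertion 1 follows from Step 1.

**Step 3. Proof of 2.** If $\gamma\ge\gamma_*$, then $\overline\Lambda_\gamma$ has a zero $b_0>0$. Since $Z(b_0,\pi)\ne0$, identity (10) gives $\overline\Lambda_R((1-\eta)b_0)<0$. Hence $b_0<b_+$.

Theorem 2(1) with $\phi=0$ shows that every value function $W$ satisfies $W\le Ue^{b_0\hat p}$. Let
$$J_2=U\,(h_0+\varepsilon e^{\beta_+\hat p})^{1/N}\ge\varepsilon^{1/N}Ue^{b_+\hat p}.$$
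Step 1 gives $\mathcal TJ_2\le J_2$. On $\{W>J_2\}$ the variable $p$ is bounded, and hence so is $W/U$. Theorem 1 gives $W\le J_2$. Let $\varepsilon\downarrow0$.

**Step 4. Proof of 3.** Let $W\le\overline J:=Ke^{K\hat p}U$ be a value function, with $K\ge1$. Choose $k_2>0$ and $\Gamma$ such that
$$k_2\sigma K\sqrt{1-\rho^2}\ge\overline\Lambda_\gamma(K)+1,\qquad\Gamma=1+\frac{k_2^2}{2\eta}.$$
Put $\overline\phi=(0,-k_2\sqrt v)$. By (8), the hypothesis of Theorem 2(1) holds for $\phi=\overline\phi$ and $Y=\Gamma\overline J(s,X,P)$, for every $\pi$ and every $J\le\overline J$.

Fix $\nu>\max\{NK,\beta_+\}$, and let $n(t)$ solve
$$n'=2\sigma^2\nu\,v(n),\qquad n(0)=n_0 .$$
The solution is finite on $[0,T]$ because $I(v)=\infty$. Put
$$h=h_0+e^{\nu(2\hat p-n(t))},\qquad w=Uh^{1/N},\qquad J_2=\min\{w,\overline J\}.$$
Then $0\le\partial_p\log h\le2\nu$. On $\{\hat p\le n(t)\}$ we have $\mathcal Lh\le0$, since
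$$-2\sigma^2\nu^2v(n)+\frac{\sigma^2}2v(p)(2\nu-\beta_-)(2\nu-\beta_+)\le0 .$$
On $\{\hat p\ge n(t)\}$ we have $w\ge Ue^{\nu\hat p/N}\ge\Gamma\overline J$, provided $n_0$ is large.

On $\{W>J_2\}$ we must therefore have $J_2=w$ and $\hat p<n(t)\le n(T)$. In particular $W/U$ is bounded on this set.

Starting from a point of this set, use $\phi^h$ until $\widehat P_s=n(s)$, and use $\overline\phi$ afterwards. Apply Theorem 2(1) with $Y=w$ before the switch and $Y=\Gamma\overline J$ after it. This gives $\mathcal TJ_2\le J_2$ at that point.

Theorem 1 now gives $W\le w$. Finally, $w\to w_0$ pointwise as $n_0\to\infty$.

**Step 5. Proof of 4.** Write $h=h_C$, $H=h^{1/N}$ and $w=UH$. By (13) and (14), there is a constant $L$ with
$$
H(T,\cdot)=1,\quad\partial_tH\le0,\quad0\le\partial_p\log H\le L,\quad H\le Le^{Lp}. \tag{16}
$$
By Step 1, it suffices to show that $\mathcal Tw\ge w$ for $t<T$. Fix $(t,x,p)$, a number $\varepsilon\in(0,T-t)$ and a large level $n>p$. We construct a strategy and a process $Y$ that satisfy (9) with $V=w(s,X,P)$.

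*First stage.* Let
$$\tau_1=\inf\{s\ge t:P_s=n\}\wedge(T-\varepsilon),$$
and use $\pi_s=\pi^h(s+\varepsilon,P_s)$ until $\tau_1$. The process $V^\varepsilon_s=w(s+\varepsilon,X_s,P_s)$ is at most $V_s$. Since the coefficients of $\mathcal L$ do not depend on time,
$$\frac{dV^\varepsilon}{V^\varepsilon}=\frac\eta2|z^\varepsilon|^2ds+z^\varepsilon\cdot d\widetilde B,\qquad z^\varepsilon=\sqrt v\,Z^h(s+\varepsilon,P).$$
The affine function of $b$ in (12) never vanishes, because $\mu\ne0$ and $|\rho|<1$. Hence $|z^\varepsilon|\ge c_0\sqrt v$ for a constant $c_0>0$.

Put
$$\xi=\frac\eta6,\qquad\alpha=\frac{c_0\xi}\sigma,\qquad y(r)=\frac1{1+\varepsilon e^{\alpha r}},\qquad Y=y(\widehat P)V^\varepsilon .$$
With $\omega=1-y$, we have $y'=-\alpha\omega y$ and $|y''|\le\alpha^2\omega y$. Moreover,
$$d\widehat P=-\kappa v\,ds+\sigma\sqrt v\,\mathbf e\cdot d\widetilde B .$$
The coefficients of $Y$ therefore satisfy
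$$
m\ge\Big[\frac\eta2-\Big(\xi+\frac{\xi^2}2\Big)\omega\Big]|z^\varepsilon|^2,\qquad|z|^2\le(1+3\xi\omega)|z^\varepsilon|^2,\qquad\frac YV\le1-\omega .
$$
Since $\xi+\xi^2/2+3\eta\xi/2\le3\xi=\eta/2$, inequality (9) follows. The process $z$ is bounded on $[t,\tau_1]$, because $P\le n$ there.

If $Y_{\tau_1}\le U(X_{\tau_1})$, put $\tau=\tau_1$. This always happens when $\tau_1=T-\varepsilon$. Otherwise $P_{\tau_1}=n$ and $Y_{\tau_1}=G\,U(X_{\tau_1})$, where
$$
1<G\le Le^{Ln},\qquad G\le\varepsilon^{-1}e^{-\alpha n}H(\tau_1+\varepsilon,n). \tag{17}
$$
In this case we continue to the second stage.

*Second stage.* Since $\gamma<\gamma_*$, the minimum of $\overline\Lambda_\gamma$ is positive. Denote it by $3c_1$. Let $\bar b$ be the minimizer and put $\bar\pi=(\mu+\rho\sigma\bar b)/\gamma$. Then
$$
\Lambda_\gamma(b,\bar\pi)=3c_1+\frac{\sigma^2}2(b-\bar b)^2. \tag{18}
$$
Use the constant portfolio $\bar\pi$ after $\tau_1$. With $\varrho=\sqrt{c_1}/\sigma$ and $Q_s=\widehat P_s-\widehat P_{\tau_1}$, continue $Y$ by
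$$
Y_s=G\,U(X_s)\,e^{\bar bQ_s}\cos^2(\varrho Q_s)\exp\Big(-c_1\int_{\tau_1}^sv(P_r)\,dr\Big),
$$
and set
$$\tau=\inf\{s\ge\tau_1:Y_s=U(X_s)\}\wedge(\tau_1+\varepsilon).$$
Apply (8) with $b=\bar b-2\varrho\tan(\varrho Q)$. The last factor of $Y$ contributes $-c_1v$ to $m$. By (18),
$$
m=c_1v\big(1+\tan^2(\varrho Q)\big),\qquad|z|^2\le c_2v\big(1+\tan^2(\varrho Q)\big), \tag{19}
$$
where $c_2$ does not depend on $n$.

Let $r_0$ be the first positive zero of $r\mapsto\cos(\varrho r)$. On $[\tau_1,\tau]$ we have $|Q|<r_0$, and hence
$$n-r_0\le P\le n+r_0+\kappa\overline PT .$$
By (17), on this interval,
$$
1\le\frac{Y_s}{U(X_s)}\le Le^{Ln+|\bar b|r_0}\cos^2(\varrho Q_s)\,e^{-c_1v(n-r_0)(s-\tau_1)}. \tag{20}
$$
So the cosine is bounded away from zero, and $z$ is bounded.

Next, $v(p)/p\to\infty$, because
$$\frac p{2v(p)}\le\int_{p/2}^p\frac{dr}{v(r)}\to0 .$$
For large $n$, inequality (20) therefore forces $\tau<\tau_1+\varepsilon$. Thus $\tau<T$ and $Y_\tau=U(X_\tau)$.

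Finally, (16) gives $H(s,P_s)\ge e^{-Lr_0}H(\tau_1+\varepsilon,n)$ on $[\tau_1,\tau]$. By (17),
$$
\frac YV\le\varepsilon^{-1}e^{-\alpha n+(L+|\bar b|)r_0}\le\frac{2c_1}{\eta c_2}
$$
for large $n$. Together with (19), this proves (9) in the second stage.

*Conclusion.* The investor follows the riskless plan after $\tau$. The whole strategy is a functional of $\widetilde B$, and the choice of $n$ does not depend on $\phi$. Theorem 2(2) gives
$$\mathcal Tw(t,x,p)\ge Y_t=\frac{w(t+\varepsilon,x,p)}{1+\varepsilon e^{\alpha\hat p}} .$$
Letting $\varepsilon\downarrow0$ completes the proof. ∎

**Remark 4.** If $I(v)<\infty$, all the functions $w_C$ solve the HJBI equation with the same terminal value, whether or not $\gamma<\gamma_*$. For $\gamma\ge\gamma_*$, only $w_0$ is a value function. Non-uniqueness for the equation alone therefore does not give assertion 4.

In case 4 with $K_\pi=K_\phi=\infty$, every number in $[w_0(t,x,p),\infty)$ is the value at $(t,x,p)$, $t<T$, of some value function. Taking $\phi=0$ then shows that Merton's value is infinite on every time interval.

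Theorem 4 does not assert that the supremum in (3) is attained. The next result gives saddle points in a subregion. It also shows that non-uniqueness does not depend on our choice of information structure.

**Theorem 5.** *In case 4 of Theorem 4, suppose that $\rho=0$, $K_\phi<\infty$ and*
$$R^2\kappa^2<(1-\gamma)(2R-\gamma)\sigma^2\mu^2. \tag{21}$$
*For each $C\in[0,1]$, the constant portfolio $\mu/R$ and the feedback $\phi^{h_C}$ form a saddle point of (3) with $J=w_C$. The functions $w_C$ are also value functions when both players choose open-loop processes, as in the definition of [14].*

For example, take $\gamma=\frac12$, $\theta=\frac14$, $\kappa=\frac34$, $\rho=0$ and $\sigma=\mu=\overline P=1$. Then $\gamma_*=\frac{16}{25}$, and Assumption H and (21) both hold. The proof is given in Appendix B.

**Remark 5.** We do not claim that the families in Theorems 3 and 4 contain all value functions. The case $\gamma>1$, and Example 2 outside Assumption H, are not treated here.

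## Appendix A. Solutions of the linear equation

**Theorem A1.** *Let Assumption H hold.*

*(1) There is a solution $h_0$ of $\mathcal Lh_0=0$ satisfying (13).*

*(2) If $I(v)<\infty$, there is a solution $u$ of $\mathcal Lu=0$ with $u(T,\cdot)=0$ satisfying (14).*

*Both functions are smooth for $t<T$ and continuous on $[0,T]\times(0,\infty)$.*

*Proof.* For a constant $d$, let $\mathbb E_p^d$ and $\mathcal G_d$ denote the expectation and the generator for the diffusion
$$dP=(\kappa\overline P+d\,v(P))\,ds+\sigma\sqrt{v(P)}\,dB^1,\qquad P_0=p .$$
It does not reach zero, and it does not explode if $d\le0$. Put
$$d_0=-\frac{\sigma^2}2(\beta_-+\beta_+),\qquad d_\pm=\pm\frac{\sigma^2}2(\beta_+-\beta_-).$$
Then
$$
\mathcal L(e^{\beta_\pm\hat p}\psi)=e^{\beta_\pm\hat p}(\partial_t+\mathcal G_{d_\pm})\psi. \tag{22}
$$
The bounded expectations under $\mathbb E^{d_\pm}_p$ below are space-time harmonic by the strong Markov property. The coefficients are smooth and locally non-degenerate. By interior parabolic regularity, these expectations are smooth solutions of $(\partial_t+\mathcal G_{d_\pm})\psi=0$ for $t<T$.

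(1) Define
$$
h_0(t,p)=\mathbb E_p^{d_0}\exp\Big(\frac{\sigma^2}2\beta_-\beta_+\int_0^{T-t}v(P_s)\,ds\Big)=e^{\beta_-\hat p}\,\mathbb E_p^{d_-}\big[e^{-\beta_-P_{T-t}}\big].
$$
The equality is Girsanov's theorem with kernel $\sigma\beta_-\sqrt{v(P)}$. It applies because neither diffusion explodes.

The first expression and the comparison theorem for scalar diffusions show that $h_0\ge1$, $\partial_th_0\le0$ and $\partial_ph_0\ge0$.

In the second expression, the expectation is at most one and is non-increasing in $p$. This gives the two upper bounds in (13). The same expression gives continuity at $T$ and, by (22), the equation $\mathcal Lh_0=0$.

(2) Put
$$\tilde v(p)=\min\{1+v(p),e^{\beta_+p}\},\qquad c_3=\frac1T\int_0^\infty\frac{dp}{\tilde v(p)}<\infty .$$
The solution of $\Phi'=c_3\tilde v(\Phi)$, $\Phi(0)=0$, explodes at time $T$. Let $f=e^{-2\beta_+\Phi}$ on $[0,T)$, and $f=0$ on $[T,\infty]$.

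Since $-f'\le2\beta_+c_3e^{-\beta_+\Phi}$, the function $f$ is $C^1$. Considering separately the cases $\Phi\le p$ and $\Phi>p$, we obtain
$$
0\le-f'\le2\beta_+c_3\big[(1+v(p))f+e^{-\beta_+p}\big]\qquad\text{for every }p>0. \tag{23}
$$
Let $\zeta$ be the explosion time of the diffusion with $d=d_+$, and define
$$u(t,p)=e^{\beta_+\hat p}\,\mathbb E_p^{d_+}f(t+\zeta).$$
Then $\mathcal Lu=0$ and $0\le u\le e^{\beta_+\hat p}f(t)$. Also $\partial_tu\le0$, and $\partial_pu\ge0$ because $\zeta$ is non-increasing in $p$.

*Positivity.* Let $\mathcal V_s=\int_0^sv(P_r)\,dr$. By a time change, there is a Brownian motion $B'$ such that
$$P_s\ge p+d_+\mathcal V_s+\sigma B'_{\mathcal V_s},\qquad s<\zeta .$$
The event that $\sigma B'_r\ge-1-d_+r/2$ for all $r\ge0$ has positive probability. For $p>2$, on this event we have $\mathcal V'\ge v(p-1+d_+\mathcal V/2)$, and hence
$$\zeta\le\frac2{d_+}\int_{p-1}^\infty\frac{dr}{v(r)} .$$
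The right side tends to zero as $p\to\infty$. From any starting point, the diffusion reaches any higher level within any given time with positive probability. The strong Markov property gives $u>0$ for $t<T$.

*Gradient bound.* By (23), there is a constant $L$ with $-\partial_tu\le L(1+v)(1+u)$. Put $\beta=\partial_p\log(1+u)\ge0$. Since $\mathcal L(1+u)=\frac{\sigma^2}2\beta_-\beta_+v$,
$$
\frac{\sigma^2}2v\,\partial_p\beta+\kappa\overline P\beta+\frac{\sigma^2}2v\,\beta(\beta-\beta_--\beta_+)\le L(1+v).
$$
Choose $L_1\ge L/(\kappa\overline P)$ so large that $\frac{\sigma^2}2r(r-\beta_--\beta_+)\ge L$ for all $r\ge L_1$. Wherever $\beta>L_1$, Feller's condition then gives
$$\partial_p\log(\beta-L_1)\le-\frac{2\kappa\overline P}{\sigma^2v}\le-\frac1v .$$

Suppose that $\beta(t,p_1)>L_1$. Then $\beta(t,\cdot)>L_1$ on all of $(0,p_1]$. Since $v(p)=p$ near zero, $\beta(t,p)$ is bounded below there by a positive multiple of $1/p$. This contradicts
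$$\int_0^{p_1}\beta(t,p)\,dp\le\log(1+u(t,p_1))<\infty .$$
Thus $\beta\le L_1$, which completes (14). ∎

## Appendix B. Proof of Theorem 5

When $\rho=0$, we have $\pi^h=\mu/R$ for every $h$. Condition (21) says that $\min_b\Lambda_\gamma(b,\mu/R)>0$. Hence (18) holds with $\bar\pi=\mu/R$, $\bar b=\kappa/\sigma^2$ and some $c_1>0$. Both stages of Step 5 can therefore use the portfolio $\mu/R$. It remains to remove the switch to the riskless plan.

Take $\varepsilon<1$ and multiply the process $Y$ of Step 5 by $1-\varepsilon$. This preserves (9) and gives
$$Y_\tau\le(1-\varepsilon)\,w_0(\tau,X_\tau,P_\tau).$$
Keep the portfolio $\mu/R$ after $\tau$, and extend $Y$ continuously by
$$Y_s=G'\,w_0(s,X_s,P_s)\big(1-\varepsilon'\varphi(s,P_s)\big)^{1/(1-\eta)} .$$
Since $P_\tau$ is bounded by a constant, we have $G'\le1$ for a small deterministic $\varepsilon'>0$. As in (15), $m=\frac\eta2|z|^2$. Also $Y\le V$, so (9) still holds.

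For large $j$, let
$$\tau_j'=T\wedge\inf\{s\ge\tau:1-\varepsilon'\varphi(s,P_s)\le1/j\}.$$
The process $z$ is bounded up to $\tau_j'$. By (6),
$$
Y_t\le\mathcal J^{w_C}(\mu/R,\phi)+j^{-1/(1-\eta)}\,\mathbb E\,w_0(\tau_j',X_{\tau_j'},P_{\tau_j'}).
$$
Up to $\tau_j'$, the factor $P$ is bounded uniformly in $j$. So is $\phi$, because $K_\phi<\infty$. The last expectation is therefore bounded in $j$.

Let $j\to\infty$ and then $\varepsilon\downarrow0$. We obtain $\mathcal J^{w_C}(\mu/R,\phi)\ge w_C$ for every admissible $\phi$.

Conversely, the equation for $P$ does not involve $\pi$. Hence $\phi^{h_C}(s,P_s)$ is a single progressively measurable process, independent of the investor's choice. By Step 1 of the proof of Theorem 4, it keeps the payoff at most $w_C$ against every admissible progressively measurable $\pi$. The two bounds prove both assertions. ∎

## References

[1] E. Anderson, L. P. Hansen and T. Sargent. A quartet of semigroups for model specification, robustness, prices of risk, and model detection. *J. Eur. Econ. Assoc.* 1 (2003), 68–123.

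[2] D. G. Aronson and H. F. Weinberger. Multidimensional nonlinear diffusion arising in population genetics. *Adv. Math.* 30 (1978), 33–76.

[3] S. Biagini and M. Ç. Pınar. The robust Merton problem of an ambiguity averse investor. *Math. Financ. Econ.* 11 (2017), 1–24.

[4] K. Chen, K. Park and H. Y. Wong. Robust dividend policy: equivalence of Epstein–Zin and Maenhout preferences. arXiv:2406.12305.

[5] M. Escobar, S. Ferrando and A. Rubtsov. Robust portfolio choice with derivative trading under stochastic volatility. *J. Bank. Finance* 61 (2015), 142–157.

[6] T. Hao and J. Li. Backward stochastic differential equations coupled with value function and related optimal control problems. *Abstr. Appl. Anal.* (2014).

[7] M. Herdegen, D. Hobson and J. Jerome. The infinite-horizon investment–consumption problem for Epstein–Zin stochastic differential utility. I: Foundations. *Finance Stoch.* 27 (2023), 127–158.

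[8] S. Heston, M. Loewenstein and G. Willard. Options and bubbles. *Rev. Financ. Stud.* 20 (2007), 359–390.

[9] I. Karatzas and J. Ruf. Distribution of the time to explosion for one-dimensional diffusions. *Probab. Theory Related Fields* 164 (2016), 1027–1069.

[10] R. Korn and H. Kraft. On the stability of continuous-time portfolio problems with stochastic opportunity set. *Math. Finance* 14 (2004), 403–414.

[11] M. A. Krasnosel'skii. *Positive Solutions of Operator Equations.* Noordhoff, 1964.

[12] R. S. Liptser and A. N. Shiryaev. *Statistics of Random Processes I*, 2nd ed. Springer, 2001.

[13] P. J. Maenhout. Robust portfolio rules and asset pricing. *Rev. Financ. Stud.* 17 (2004), 951–983.

[14] Z. Yang, J. Zhang and C. Zhou. Robust control problems of BSDEs coupled with value functions. arXiv:2208.10735.

[15] T. Zariphopoulou. A solution approach to valuation with unhedgeable risks. *Finance Stoch.* 5 (2001), 61–82.
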